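# The Price of Concentrating a Data Poisoning Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoned points are harder to detect when they are stacked at a few locations. Koh, Steinhardt, and Liang proved that stacking is free for binary logistic regression: under any fixed convex defense, two locations suffice. We ask how much an attacker loses by using only $N$ locations against $k$-class logistic regression, and we determine the worst-case rate for every $k\ge3$. Any attack can be merged into $N$ points, with no extra poisoned mass, so that its gradient changes by $O(N^{-2/(k-2)})$. This bound holds in all norms at once and does not depend on the dimension, the model parameters, or the defense. For features in the Euclidean ball, the price in the learned parameters is $N^{-2}$, $N^{-1}$, and $N^{-2/3}$ for three, four, and five classes, and $N^{-1/2}$ from six classes on. The price in test loss is $N^{-2}$ for three classes and $N^{-1}$ from four classes on. All of these rates have matching lower bounds. The merged attack comes from a market equilibrium, which doubles the exponent given by ordinary clustering.

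## 1 Introduction

A learner that accepts training data from untrusted sources can be steered by an attacker who contributes a small part of that data. The usual response is to sanitize the data by deleting points that look unusual. Koh, Steinhardt, and Liang (2018) showed that several such filters are defeated by *concentrated* attacks, in which many poisoned points share a location and thereby vouch for one another.

They also proved that concentration can be free. If the points accepted for each class form a convex set, every attack on a binary SVM or logistic regression model can be reproduced with two distinct points. For a $k$-class SVM, $k(k-1)$ points suffice. These results leave out the multi-class logistic (softmax) loss. There, each point divides its effect among the $k-1$ wrong classes in proportions that vary continuously with its location, and merging points destroys this information.

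This raises a quantitative question: how much of an attack is lost when it is confined to $N$ locations? We answer it for three measures of loss. The table gives the worst-case price up to factors independent of $N$ and of the dimension. The column $k=2$ is the theorem of Koh et al.

| Price in | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k\ge6$ |
|---|---|---|---|---|---|
| Gradient (arbitrary norm) | $0$ | $N^{-2}$ | $N^{-1}$ | $N^{-2/3}$ | $N^{-2/(k-2)}$ |
| Parameters (Euclidean) | $0$ | $N^{-2}$ | $N^{-1}$ | $N^{-2/3}$ | $N^{-1/2}$ |
| Test loss (Euclidean) | $0$ | $N^{-2}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |

The standard tool for such questions is the approximate Carathéodory theorem, which amounts to subsampling. It gives gradient error $N^{-1/2}$ in the Euclidean norm, and no dimension-free bound in $\ell_1$ or $\ell_\infty$, the natural norms for word counts and pixels. Our results rest on two ideas:

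1. We **merge points at equilibrium prices**. We put a price on the effect of each point on each wrong class, and group the points according to their priced effects. At any prices, merging keeps almost all of the total value. A fixed point argument then finds prices at which it keeps almost all of *every individual effect*.

2. We **place hard attacks on a level set of the loss**. In logit space this set is curved in $k-2$ directions. Averaging its points lowers their loss, and hence their pull on the model. Dropping points is also costly if each one has a private feature.

## 2 Problem Setting and Defenses

### 2.1 General setting

Features lie in $\mathbb R^d$, labels in $\{1,\dots,k\}$, and parameters in $\mathbb R^{k\times d}$. The loss is $\ell(\Theta;x,y)=-\log p_y(\Theta x)$, where $p_a(z)=e^{z_a}/\sum_b e^{z_b}$.

A *dataset* is a finitely supported nonnegative measure $\mu$ on labeled points. Thus fractional copies are allowed, as in Koh et al. Its loss and negative gradient are
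$$L(\Theta;\mu)=\int\ell(\Theta;x,y)\,d\mu,\qquad G_\Theta(\mu)=\int\big(e_y-p(\Theta x)\big)x^\top d\mu .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm. Given a norm $\|\cdot\|$ on $\mathbb R^d$ and a matrix $A$, we write $\|A\|$ for the sum of the norms of the rows of $A$.

### 2.2 Data sanitization defenses

The defender keeps the points in a fixed feasible set $\mathcal F$. We assume that each $\mathcal F_y=\{x:(x,y)\in\mathcal F\}$ is convex, which covers the L2, slab, loss, and SVD defenses of Koh et al.

The clean data $\mathcal D_{\rm c}$ is a dataset of mass $1$ in $\mathcal F$, and the test data $\mathcal D_{\rm test}$ is a dataset of mass $1$. An *attack* is a dataset of mass at most $1$ in $\mathcal F$. An *$N$-point attack* has at most $N$ points in its support. Given $\lambda>0$ and a poisoned fraction $\epsilon\in(0,1]$, the defender learns
$$\hat\Theta(\mu)=\arg\min_\Theta\ \tfrac\lambda2|\Theta|^2+L(\Theta;\mathcal D_{\rm c})+\epsilon L(\Theta;\mu).$$
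The attacker's payoff is the test loss $T(\mu)=L(\hat\Theta(\mu);\mathcal D_{\rm test})$.

## 3 Concentrated Attacks

### 3.1 Matching the gradient

Whether an attack induces given parameters $\Theta$ depends only on $G_\Theta(\mu)$. This is the quantity that the KKT attack of Koh et al. tries to match, and we show that few points are needed to match it.

**Theorem 1 (Concentration in every norm).** *Let $k\ge2$ and $0<\delta<1$. For every $\Theta$ and every attack $\mu$, there is an attack $\mu'$ of no greater mass, with at most*
$$k(k-1)\,(36k/\delta)^{(k-2)/2}$$
*distinct points, such that for every norm on $\mathbb R^d$,*
$$\|G_\Theta(\mu')-G_\Theta(\mu)\|\le4\delta\max_{(x,y)\in\operatorname{supp}\mu}\|x\|.$$
*Each point of $\mu'$ is a convex combination of points of $\mu$ with the same label.*

**Remark.** The mixing weights depend only on the masses, labels, and predicted probabilities of the original points. The attacker need not know the defense, since $\mu'$ passes every fixed convex filter that $\mu$ passes.

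The proof is in Appendix A. To see the difficulty, note that the proportions in which a point acts on the wrong classes lie in a simplex of dimension $k-2$. Clustering them gives cells of width $\eta\approx N^{-1/(k-2)}$. Merging a cell loses the covariance between these proportions and the features, which can be of order $\eta$. To reach $\eta^2$, we share each point among several groups so that the first-order errors cancel. Equilibrium prices determine the shares.

### 3.2 Parameters and test loss

From now on let $k\ge3$ and $\alpha=2/(k-2)$. The letters $c$ and $C$ denote positive constants that depend only on $k$, and also on $\lambda$ and $\epsilon$ when training is involved.

**Theorem 2 (Upper bounds).** *Let $\mu$ be an attack and $N\ge1$. Each of the following bounds is achieved by some $N$-point attack $\mu'$.*

*(a) If feasible features lie in the unit ball of $\|\cdot\|$, then for any given $\Theta$,*
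$$\|G_\Theta(\mu')-G_\Theta(\mu)\|\le CN^{-\alpha}.$$

*(b) If feasible features lie in the Euclidean unit ball, then*
$$|\hat\Theta(\mu')-\hat\Theta(\mu)|\le CN^{-\max(\alpha,1/2)}.$$

*(c) If feasible and test features lie in the Euclidean unit ball, then*
$$T(\mu)-T(\mu')\le CN^{-\max(\alpha,1)}.$$

The proof, in Appendix B, takes the better of Theorem 1 and subsampling.

### 3.3 Other losses

A similar fixed point argument applies to any smooth loss of a linear model, convex or not, when the logits are bounded. We state it for one class at a time.

**Proposition 1 (Smooth losses).** *Let $\Theta\in\mathbb R^{m\times d}$. Let $\mu$ be an attack with a single label, whose loss is $f(\Theta x)$ and whose points satisfy $|\Theta x|\le1$. Suppose that on the unit ball, the first two derivatives of $\nabla f:(\mathbb R^m,\ell_2)\to(\mathbb R^m,\ell_1)$ have norm at most $B$. For every $\eta\in(0,1]$, the attack can be merged into at most $(5/\eta)^m$ convex combinations, with the same total mass, so that its gradient changes by at most $\frac12B\eta^2\max\|x\|$ in every norm.*

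In particular, smooth binary margin losses have gradient price $O(N^{-2})$ on bounded margins. This includes smooth versions of the bounded non-convex losses that Koh et al. suggest as a possible defense. The proof is in Appendix D.

## 4 Attacks That Resist Concentration

The lower bounds apply to all $N$-point attacks, with any labels and weights, whether or not they are obtained by merging.

**Theorem 3 (Lower bounds).** *Let $k\ge3$ and $N\ge1$.*

*(a) For each of the norms $\ell_1$ and $\ell_\infty$, there are a dimension $d$, convex sets $\mathcal F_y$ in the unit ball, parameters $\Theta$, and an attack $\mu$ such that every $N$-point attack $\mu'$ satisfies*
$$\|G_\Theta(\mu')-G_\Theta(\mu)\|\ge cN^{-\alpha}.$$

*(b) There is $\epsilon_k>0$, depending only on $k$, with the following property. For all $\lambda>0$ and $0<\epsilon\le\epsilon_k\min(1,\lambda)$, there are $\mathcal F$, $\mathcal D_{\rm c}$, and $\mathcal D_{\rm test}$ in a Euclidean unit ball, and an attack $\mu$ maximizing $T$, such that every $N$-point attack $\mu'$ satisfies*
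$$|\hat\Theta(\mu')-\hat\Theta(\mu)|\ge cN^{-\max(\alpha,1/2)},\qquad T(\mu)-T(\mu')\ge cN^{-\max(\alpha,1)}.$$

The proof is in Appendix C. The hard attack has $2N$ points of equal loss, whose logits are spaced $N^{-1/(k-2)}$ apart. An imitator with $N$ points must either average or omit about half of them. Averaging costs the squared spacing $N^{-\alpha}$. Omitting costs a constant in $\ell_1$ and $N^{-1/2}$ in $\ell_2$, and the latter enters the test loss at second order.

## 5 Related Work

**Concentrated attacks.** The closest work is Theorem 1 and Appendix A of Koh et al. (2018). We use their reduction to gradient matching, and our merge specializes to theirs when $k=2$. They point to approximate Carathéodory theorems but do not study approximate concentration. Costa et al. (2026) note that the two-point theorem allows fractional copies and need not preserve prescribed class counts. The same caveat applies here.

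**Attainable parameters.** Suya et al. (2021) and Lu et al. (2023) study how much poisoned *mass* is needed to reach target parameters, and the latter give a necessary condition for softmax regression. We fix the mass and restrict the number of locations.

**Approximate Carathéodory theorems.** The subsampling argument is Maurey's (Pisier, 1981). Its rate is optimal for general sets of vectors (Mirrokni et al., 2017). Our theorems show that softmax gradients of convex sets admit a better Euclidean rate exactly when $k\le5$. The exponent $2/(k-2)$ is familiar from approximating $(k-2)$-dimensional convex surfaces by polytopes (Dudley, 1974), and our lower bound uses the same curvature effect.

**Quantization.** A quantizer $\tau$ of a random vector $t$ integrates smooth functions of $t$ to second order if either $\mathbb E[t\mid\tau]=\tau$ or $\mathbb E[\tau\mid t]=t$. The latter is the dual quantization of Pagès and Wilbertz (2012). Our problem needs both properties, because merged points are averages and the features need not be smooth functions of the logits. Appendix D obtains the first exactly and the second up to second-order mean error. Boedihardjo et al. (2021) bound the loss of the full covariance matrix under merging, where the rate is only logarithmic in $N$.

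**Fixed points.** Our use of Brouwer's theorem is the classical excess-demand argument for market equilibrium (Gale, 1955; Nikaido, 1956). Grouping by the sum of a primal and a dual variable in Appendix D is borrowed from Minty (1962).

## 6 Discussion

A defense that forces poisoned points into a few clusters imposes a cost on the attacker that vanishes polynomially in the number of clusters, however large the dimension. Three questions remain.

**Computation.** Theorem 1 is an existence result. We do not know whether its prices can be found in polynomial time.

**Typical instances.** Our lower bounds choose the feasible set and the test set adversarially, and their dimension grows with $N$. Particular defenses, or test data distributed like the clean data, may allow faster rates.

**Adaptive defenses.** Like the two-point theorem, our results treat the feasible set as fixed and convex. They do not cover integer features or filters that are refitted to the poisoned data.

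## A How should poisoned points be merged?

We treat each label $y$ separately. Let its points be $x_1,\dots,x_n$, with masses $\mu_i>0$ and predictions $p_i=p(\Theta x_i)$. For $a\ne y$, call $q_{ia}=\mu_ip_{ia}>0$ the *effect* of point $i$ on class $a$. These points contribute
$$\sum_i\sum_{a\ne y}q_{ia}\,(e_y-e_a)x_i^\top\tag{1}$$
to $G_\Theta(\mu)$. The proof has three steps:

1. (Lemma 1) We cover the simplex of wrong classes in KL divergence.
2. (Lemma 2) For any prices, we build a merged attack that keeps an $e^{-\delta}$ fraction of the total value of the effects.
3. (Lemma 3) We find prices at which it keeps a $1-\delta$ fraction of each effect.

**Lemma 1.** *There are at most $(k-1)(36k/\delta)^{(k-2)/2}$ probability vectors $\rho_l\in\mathbb R^{k-1}$ such that every strictly positive probability vector $\beta$ has $\mathrm{KL}(\rho_l\|\beta)<\delta$ for some $l$.*

*Proof.* We use a standard square-root grid. Let $h=\lceil4\sqrt{k/\delta}\rceil$, $\sigma_a=\lfloor h\sqrt{\beta_a}\rfloor/h$, and $f_a=\sigma_a^2/\beta_a$. Since $0\le\beta_a-\sigma_a^2\le2\sqrt{\beta_a}/h$,
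$$\mathbb E_\beta(1-f)^2\le4(k-1)/h^2<\delta/4 .$$
Hence $S=|\sigma|^2=\mathbb E_\beta f\ge1/2$. The probability vector $\rho_a=\sigma_a^2/S$ satisfies
$$\mathrm{KL}(\rho\|\beta)\le\sum_a\rho_a^2/\beta_a-1=\operatorname{Var}_\beta(f)/S^2<\delta .$$

It remains to count the possible $\sigma$. Each satisfies $|\sigma|\le1<|\sigma+\mathbf 1/h|$, so no two differ by a nonzero multiple of $\mathbf 1$. Subtracting the smallest coordinate therefore maps the vectors $h\sigma$ injectively to vectors in $\{0,\dots,h\}^{k-1}$ with a zero coordinate. There are at most $(k-1)(h+1)^{k-2}$ of these, and $h+1\le6\sqrt{k/\delta}$. ∎

**The merged attack at given prices.** Take positive numbers $b_{ia}$ for $i\le n$ and $a\ne y$. We regard $b_{ia}$ as the value of the effect $q_{ia}$, so its price is $u_{ia}=b_{ia}/q_{ia}$. Put $w_i=\sum_{a\ne y}b_{ia}$ and $\beta_{ia}=b_{ia}/w_i$. Assign to group $l$ the fraction
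$$\pi_{li}=\frac{(\delta-\mathrm{KL}(\rho_l\|\beta_i))_+}{\sum_{l'}(\delta-\mathrm{KL}(\rho_{l'}\|\beta_i))_+}$$
of point $i$. By Lemma 1, this is well defined and continuous in $b$.

Let $W_l=\sum_i\pi_{li}w_i$, and omit the groups with $W_l=0$. For the others, define
$$\theta_{li}=\frac{\pi_{li}w_i}{W_l},\qquad \bar x_l=\sum_i\theta_{li}x_i,\qquad g_{la}=W_l\prod_i\Big(\frac{\mu_ip_{ia}}{w_i}\Big)^{\theta_{li}}\quad(a=1,\dots,k).$$
The merged attack puts mass $\bar\mu_l=\sum_{a=1}^kg_{la}$ on $(\bar x_l,y)$.

Logits are linear in $x$, so $p(\Theta\bar x_l)$ is proportional to the coordinatewise geometric mean $\prod_ip_i^{\theta_{li}}$. Therefore $\bar\mu_l\,p_a(\Theta\bar x_l)=g_{la}$. It follows that the merged attack contributes (1), with $q_{ia}$ replaced by
$$q'_{ia}=\sum_l\theta_{li}g_{la}.$$

**Lemma 2.** *The effects $q'_{ia}$ are continuous in $b$, and for every $b$:*

*(i) $\sum_l\bar\mu_l\le\sum_i\mu_i$, and $\sum_iq'_{ia}\le\sum_iq_{ia}$ for each $a\ne y$;*

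*(ii) $\sum_{i,\,a\ne y}u_{ia}q'_{ia}\ge e^{-\delta}\sum_{i,\,a\ne y}b_{ia}$.*

*Proof.* The weighted AM–GM inequality gives
$$g_{la}\le\sum_i\pi_{li}\mu_ip_{ia}.\tag{2}$$
Summing over $l$ gives the second claim of (i), and summing also over all $k$ classes gives the first. Each term $\theta_{li}g_{la}$ is continuous where $W_l>0$. By (2), it tends to zero as $b$ approaches a point where $W_l=0$. This proves continuity.

For (ii), apply AM–GM to the prices. Since $u_{ia}\mu_ip_{ia}/w_i=\beta_{ia}$,
$$g_{la}\sum_i\theta_{li}u_{ia}\ \ge\ g_{la}\prod_iu_{ia}^{\theta_{li}}\ =\ W_l\prod_i\beta_{ia}^{\theta_{li}} .$$
Jensen's inequality with weights $\rho_l$ gives
$$\sum_{a\ne y}\prod_i\beta_{ia}^{\theta_{li}}\ \ge\ \exp\Big(\sum_{a:\rho_{la}>0}\rho_{la}\sum_i\theta_{li}\log\frac{\beta_{ia}}{\rho_{la}}\Big)=\exp\Big(-\sum_i\theta_{li}\mathrm{KL}(\rho_l\|\beta_i)\Big).$$
This is at least $e^{-\delta}$, because $\theta_{li}>0$ only when $\mathrm{KL}(\rho_l\|\beta_i)<\delta$. Now sum over $l$ and use $\sum_lW_l=\sum_{i,a}b_{ia}$. ∎

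**Lemma 3 (Equilibrium).** *For some $b$, we have $q'_{ia}\ge(1-\delta)q_{ia}$ for all $i$ and all $a\ne y$.*

*Proof.* Index the pairs $(i,a)$ by $j\in J$, and let $R_j(b)=q'_j/q_j$. By Lemma 2, the $R_j$ are continuous, are bounded by $1/q_{\min}$, and satisfy $\sum_jb_jR_j\ge e^{-\delta}\sum_jb_j$. Choose $\xi\in(0,1)$ with
$$\xi|J|/q_{\min}<e^{-\delta}-(1-\delta).$$
Consider the map on $[\xi,1]^J$ that sends $b_j$ to $b_j+(1-\delta)-R_j(b)$, clipped to $[\xi,1]$. By Brouwer's theorem it has a fixed point. There, $R_j<1-\delta$ forces $b_j=1$, and $R_j>1-\delta$ forces $b_j=\xi$.

Suppose that some $R_j<1-\delta$. Then $\sum_jb_j\ge1$, so
$$e^{-\delta}-(1-\delta)\le\sum_jb_j\big(R_j-(1-\delta)\big)\le\xi|J|/q_{\min}.$$
This contradicts the choice of $\xi$. ∎

**Proof of Theorem 1.** Apply Lemma 3 to each label. The merged points are feasible by convexity. Lemma 1 bounds their number, and Lemma 2(i) bounds their mass. For each label, $\sum q'_{ia}\le\sum q_{ia}$ implies
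$$\sum_{i,a}|q'_{ia}-q_{ia}|\le2\sum_{i,a}(q_{ia}-q'_{ia})_+\le2\delta\sum_i\mu_i .$$
Since $\|(e_y-e_a)x_i^\top\|=2\|x_i\|$, the theorem follows from (1) by summing over labels. ∎

When $k=2$, there is one group per label, and the choice $b=q$ gives $q'=q$. This recovers the two-point theorem for logistic regression.

## B From gradients to parameters and test loss

For $|x|\le1$, the loss has gradient norm at most $\sqrt2$. Its Hessian $(\operatorname{diag}p-pp^\top)\otimes xx^\top$ has operator norm at most $|x|^2/2$ and Frobenius norm at most $1$. Its third derivative is bounded independently of $d$ and $\Theta$.

For two attacks with features in the Euclidean unit ball, write
$$\Theta=\hat\Theta(\mu),\qquad\Delta=\hat\Theta(\mu')-\Theta,\qquad E=G_\Theta(\mu')-G_\Theta(\mu).$$
The training objective for $\mu'$ is $\lambda$-strongly convex and $(\lambda+1)$-smooth. Its gradient is $-\epsilon E$ at $\Theta$ and zero at $\Theta+\Delta$. Hence
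$$\lambda|\Delta|^2\le\epsilon\langle E,\Delta\rangle,\qquad\lambda|\Delta|\le\epsilon|E|\le(\lambda+1)|\Delta|.\tag{3}$$

**Proof of Theorem 2.** For bounded $N$, the empty attack suffices. For larger $N$, Theorem 1 with $\delta=CN^{-\alpha}$ gives (a). By (3), and because the test loss is $\sqrt2$-Lipschitz, it also gives the bound $CN^{-\alpha}$ in (b) and (c).

For the other exponents, draw $N$ independent points from the normalization of $\mu$, and let $\mu'$ divide the mass of $\mu$ equally among them. Then $\mathbb E[E]=0$ and $\mathbb E|E|^2\le2/N$. By (3), $\mathbb E|\Delta|^2\le C/N$, which completes (b).

Let $H$ and $H'$ be the Hessians at $\Theta$ of the training objectives for $\mu$ and $\mu'$. Independence gives $\mathbb E|H'-H|^2\le1/N$. Expanding the optimality condition for $\mu'$ around $\Theta$ gives
$$H\Delta=\epsilon E-(H'-H)\Delta+O(|\Delta|^2).$$
Take expectations, and use Cauchy–Schwarz and $H\succeq\lambda I$, to get $|\mathbb E\Delta|\le C/N$. By convexity of the test loss,
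$$\mathbb E\,T(\mu')\ge T(\mu)-\sqrt2\,|\mathbb E\Delta|\ge T(\mu)-C/N .$$
Some outcome does at least this well, which completes (c). ∎

## C Why can no attack do better?

### C.1 The construction

The space $\{v\in\mathbb R^{k-1}:\sum_av_a=0\}$ has dimension $k-2$. Its unit ball therefore contains points $v_1,\dots,v_{2N}$ at pairwise distance at least $h=cN^{-1/(k-2)}$. Let $\psi(t)=\log\big(\frac1{k-1}\sum_{a<k}e^{t_a}\big)$. For a small $\kappa\in(0,1]$ independent of $N$, define
$$z_i=\big(\kappa v_i,\ \psi(\kappa v_i)\big),\qquad x_i=\Big(\frac34,\ \frac{z_i}{8k\kappa},\ \frac{e_i}8\Big)\in\mathbb R\times\mathbb R^k\times\mathbb R^{2N}.$$
The entries of $z_i$ lie in $[-\kappa,\kappa]$, so $\|x_i\|_1\le1$. We give the first coordinate the index $0$ and denote it by $x^{(0)}$. We call the last $2N$ coordinates *private*.

Let $P$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$, and call a matrix $A$ *centered* if $PA=A$. Define $\Theta x$ to be $8k\kappa P$ applied to the middle block of $x$. Then $\Theta$ is centered, $|\Theta|\le8k^{3/2}\kappa$, and $p(\Theta x_i)=p(z_i)$. In particular, $p_k(\Theta x_i)=1/k$ for every $i$. We take $\kappa$ small enough that $|\Theta|\le1/(4k)$.

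Fix $s\in\{1,2\}$. Let $\mathcal F_k=\operatorname{conv}\{x_i\}$, and let $\mathcal F_y$ be the unit $\ell_s$ ball for $y\ne k$. Let $\mu$ be the uniform probability measure on the points $(x_i,k)$. For any attack $\mu'$, put
$$E=G_\Theta(\mu')-G_\Theta(\mu),\qquad\gamma=-E_{k0}.$$
Below, $p$ without an argument means $p(\Theta x)$.

**Lemma 4.** *We have $p_k\ge1/k$ on $\mathcal F_k$, and every attack $\mu'$ satisfies*
$$\gamma\ge\frac1{12}\,\mu'\{y\ne k\}+\frac34\int_{y=k}\Big(p_k-\frac1k\Big)d\mu'.\tag{4}$$
*If $\mu'$ is an $N$-point attack, then*
$$N^\alpha\gamma+\Lambda\|E\|_s\ge c,\tag{5}$$
*where $\Lambda=1$ for $s=1$ and $\Lambda=\sqrt{2N}$ for $s=2$.*

*Proof.* A point of $\mathcal F_k$ is uniquely a convex combination $x=\sum_ia_ix_i$. Let $\bar v=\sum_ia_iv_i$. Then
$$p_k=\frac{e^D}{e^D+k-1},\qquad D=\sum_ia_i\psi(\kappa v_i)-\psi(\kappa\bar v)\in[0,2].$$
The second derivative of $\psi$ at $t$ in a direction $v$ is the variance of the entries of $v$ under the softmax of $t$. For $|t|\le1$ and $\sum_av_a=0$, this is at least $e^{-2}|v|^2/k$. Therefore
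$$p_k-\frac1k\ge c\sum_ia_i|v_i-\bar v|^2.\tag{6}$$

The $(k,0)$ entry of $G_\Theta(\mu)$ is $g=\frac34(1-\frac1k)\ge\frac12$. Per unit mass, a point with label $k$ contributes $g-\frac34(p_k-\frac1k)$ to this entry. A point with another label contributes
$$-p_kx^{(0)}\le p_k\le\tfrac1k+|\Theta|\le\tfrac5{12}\le g-\tfrac1{12}.$$
Since $\mu'$ has mass at most $1$, this proves (4).

Now let $\mu'$ have at most $N$ points. For each of its points with label $k$, mark one index $i$ for which $v_i$ is nearest to $\bar v$. The set $S$ of unmarked indices has at least $N$ elements. For each such point and each $i\in S$, we have $|v_i-\bar v|\ge h/2$.

Let $\phi(x)$ be $8$ times the sum of the private coordinates of $x$ indexed by $S$, so that $|\phi(x)|\le8\Lambda\|x\|_s$. By (6), each point of $\mu'$ with label $k$ satisfies
$$\phi(x)=\sum_{i\in S}a_i\le CN^\alpha(p_k-1/k).$$
Apply $\phi$ to row $k$ of the two gradients. For $\mu$, the result is $(1-\frac1k)\frac{|S|}{2N}\ge\frac13$. For $\mu'$, it is at most $C(N^\alpha+\Lambda)\gamma$ by (4). The two results differ by at most $8\Lambda\|E\|_s$. Since $\gamma\le\|E\|_s$, this proves (5). ∎

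**Proof of Theorem 3(a).** For $s=1$, combine (5) with $\gamma\le\|E\|_1$.

For $\ell_\infty$, use the linear isometry $\iota(x)=(\langle\sigma,x\rangle)_{\sigma\in\{\pm1\}^d}$ from $\ell_1^d$ into $\ell_\infty^{2^d}$. Replace $\mathcal F_y$ by $\iota\mathcal F_y$, and compose $\Theta$ with a linear left inverse of $\iota$. Predictions are unchanged and each gradient row is mapped by $\iota$, so the bound carries over. ∎

### C.2 Choosing the clean and test data

From here on $s=2$.

**Lemma 5.** *Let $0<r\le1$. Every centered matrix of Frobenius norm at most $r/(2k)$ equals $G_\Theta(\omega)$ for a dataset $\omega$ of mass $1$ supported on $\{|x|\le r,\ y\ne k\}$.*

*Proof.* The attainable matrices form a compact convex set of centered matrices. It suffices to show that its support function is at least $r/(2k)$ at every centered $V$ with $|V|=1$.

Row $k$ of $V$ is minus the sum of the other rows, so $1\le k(k-1)\max_{y\ne k}|V_y|^2$. Choose $y\ne k$ with $|V_y|\ge1/k$, and let $x=rV_y/|V_y|$. Then
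$$\langle V,(e_y-p)x^\top\rangle=r|V_y|-\langle p-\mathbf 1/k,\,Vx\rangle\ge r/k-r|\Theta|\ge r/(2k).\qquad∎$$

**Proof of Theorem 3(b).** Put
$$\zeta=\frac3{4k},\qquad A=\lambda\Theta-\epsilon G_\Theta(\mu),\qquad m_0=2k|A|+\epsilon .$$
The matrix $A$ is centered, and it is nonzero because $A_{k0}<0$. We have $|A|\le8k^{3/2}\lambda\kappa+\sqrt2\epsilon$. Take $\epsilon_k$ small, and take $\kappa$ to be a small multiple of $\min(1,1/\lambda)$, so that
$$m_0\le\min(1,\zeta\lambda/2),\qquad2\sqrt2\,\epsilon/\lambda\le1/24.\tag{7}$$

*Clean data.* Lemma 5 with $r=1$ gives $\omega$ with $G_\Theta(\omega)=A/(2k|A|)$. Let $\mathcal D_{\rm c}$ consist of $2k|A|\,\omega$, with the remaining mass at $x=0$ with label $1$. This dataset is feasible, and $\lambda\Theta=G_\Theta(\mathcal D_{\rm c}+\epsilon\mu)$. Hence $\hat\Theta(\mu)=\Theta$.

*Parameters.* Let $\Delta=\hat\Theta(\mu')-\Theta$. If $\mu'$ is an $N$-point attack, then (5) and $\gamma\le\|E\|_2\le\sqrt k\,|E|$ give $|E|\ge cN^{-\max(\alpha,1/2)}$. By (3), $|\Delta|$ obeys a bound of the same order.

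*A direction in which $\mu$ is optimal.* Now let $\mu'$ be any attack. The optimality conditions show that $\Delta$ is centered, and (3) and (7) give $|\Delta|\le1/24$. Subtracting the $(k,0)$ entries of the two optimality conditions gives
$$\lambda\Delta_{k0}=-\epsilon\gamma-\int x^{(0)}\big[p_k((\Theta+\Delta)x)-p_k(\Theta x)\big]\,d(\mathcal D_{\rm c}+\epsilon\mu').$$
The function $p_k(z)$ has gradient $p_k(e_k-p)$. Its Hessian is $p_k[(e_k-p)(e_k-p)^\top-(\operatorname{diag}p-pp^\top)]$, which has operator norm at most $2$. The measure in the integral has mass at most $m_0$ away from $x=0$. Defining
$$Q(\nu)=\int x^{(0)}p_k\,(e_k-p)x^\top d\nu,$$
we obtain from Taylor's theorem that
$$\lambda\Delta_{k0}+\langle Q(\mathcal D_{\rm c}+\epsilon\mu'),\Delta\rangle\le-\epsilon\gamma+m_0|\Delta|^2.\tag{8}$$

Next compare the integrands of $Q$ and $\zeta G_\Theta$. At a point with label $k$, they differ by $\frac34(p_k-\frac1k)(e_k-p)x^\top$. At any other feasible point, their difference has norm at most $\sqrt2(\frac5{12}+\frac14)<1$. Thus $Q(\mu)=\zeta G_\Theta(\mu)$, and (4) gives $|Q(\mu')-\zeta G_\Theta(\mu')|\le12\gamma$. Using (3),
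$$\epsilon\langle Q(\mu')-Q(\mu),\Delta\rangle\ge\zeta\epsilon\langle E,\Delta\rangle-12\epsilon\gamma|\Delta|\ge\zeta\lambda|\Delta|^2-\epsilon\gamma/2 .$$
Let $U=\lambda Pe_ke_0^\top+Q(\mathcal D_{\rm c}+\epsilon\mu)$. This matrix is centered and independent of $\mu'$, and $|U|\le\lambda+\sqrt2m_0\le2\lambda$. Substituting the last display into (8) and using (7) yields
$$\langle U,\Delta\rangle\le-\tfrac12\big(\epsilon\gamma+\zeta\lambda|\Delta|^2\big).\tag{9}$$

*Test data.* Let $r=\zeta/(4k)$. By Lemma 5, choose $\mathcal D_{\rm test}$ in the ball of radius $r$ with $G_\Theta(\mathcal D_{\rm test})=-rU/(4k\lambda)$. The test loss then has gradient $rU/(4k\lambda)$ at $\Theta$ and is $(r^2/2)$-smooth. By (9),
$$T(\mu')-T(\mu)\le\frac r{4k\lambda}\langle U,\Delta\rangle+\frac{r^2}4|\Delta|^2\le-\frac{r\epsilon}{8k\lambda}\,\gamma-\frac{r^2}4|\Delta|^2 .$$
Since $\gamma\ge0$, the attack $\mu$ maximizes $T$.

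If $\mu'$ is an $N$-point attack, then (5) and (3) show that either $\gamma\ge cN^{-\alpha}$ or $|\Delta|^2\ge c/N$. In both cases $T(\mu)-T(\mu')\ge cN^{-\max(\alpha,1)}$. ∎

## D Merging under other losses

**Proof of Proposition 1.** Let the points be $x_i$, with masses $\mu_i>0$, and let $t_i=\Theta x_i$. Cover the ball of radius $2$ in $\mathbb R^m$ by at most $(5/\eta)^m$ open balls of radius $\eta$, with centers $o_l$. Let $\varphi_l$ be a continuous partition of unity subordinate to this cover.

Given vectors $v_i$ in the unit ball, set $\pi_{li}=\varphi_l(t_i+v_i)$. For each nonempty group, put mass $\bar\mu_l=\sum_i\pi_{li}\mu_i$ at $\bar x_l=\sum_i\pi_{li}\mu_ix_i/\bar\mu_l$, and let $\tau_l=\Theta\bar x_l$.

The biases $h_i=\sum_l\pi_{li}(t_i-\tau_l)$ are continuous in $v$, because the $\tau_l$ are bounded and $\pi_{li}\to0$ when group $l$ empties. By Brouwer's theorem, the map that projects each $v_i+h_i$ onto the unit ball has a fixed point. There, $\langle v_i,h_i\rangle=|h_i|$ for all $i$.

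Let $D=\sum_{i,l}\mu_i\pi_{li}|t_i-\tau_l|^2$. Since $\sum_i\mu_i\pi_{li}(t_i-\tau_l)=0$ for each $l$,
$$\sum_i\mu_i|h_i|+D=\sum_{i,l}\mu_i\pi_{li}\langle v_i+t_i-o_l,\ t_i-\tau_l\rangle\le\frac{\eta^2}2+\frac D2 .$$
The gradient changes by
$$\sum_i\mu_i\sum_l\pi_{li}\big(\nabla f(\tau_l)-\nabla f(t_i)\big)x_i^\top.$$
Expanding $\nabla f$ around each $t_i$ bounds the norm of this matrix by
$$B\Big(\sum_i\mu_i|h_i|+\frac D2\Big)\max_i\|x_i\|\le\frac{B\eta^2}2\max_i\|x_i\|.\qquad∎$$
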